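# Sharp Feasibility Rates for Dual-Smoothed Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how fast the feasibility gap of a dual-smoothed regression problem can be reduced when cost is measured in products with the measurement matrix. Bruer, Tropp, Cevher, and Becker bound the gap after $k$ iterations by $2/k$ times a problem constant. We replace $2/k$ with $\tan(\pi/(4k+4))/(k+1)$, and we show that no deterministic method has a smaller coefficient at any $k$. For noisy data, we give a second method whose feasibility gap and objective error decay at the conjugate gradient rate, up to a polynomial factor. It applies to every strongly convex regularizer once the condition number is at least five, and it does not need to know the Lagrange multiplier. Its iteration count is optimal, including the leading constant.**

***Index Terms*—Dual smoothing, regularized regression, feasibility gap, proximal methods, minimax complexity, resource tradeoffs**

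## I. Motivation

A tradeoff between data and computation depends on an accurate account of the computation. Bruer et al. [1] propose to spend excess samples on a more strongly convex regularizer, which makes the estimator cheaper to compute. Their argument rests on a bound for the primal feasibility gap [1, Thm. IV.5]. If the regularizer is $\mu$-strongly convex and $z^\star$ is an optimal dual point, then it states that an accelerated dual method satisfies

$$\big|\|Ax_k-b\|-\epsilon\big|\le\frac{\|A\|^2\|z^\star\|}{\mu}\cdot\frac2k. \tag{1}$$

A relative gap of $\gamma$ then takes at most $2\kappa/\gamma$ iterations, where $\kappa=\|A\|^2\|z^\star\|/(\mu\epsilon)$.

We ask for the best bound that can stand in place of (1), and we arrive at the following principle:

> *In the worst case, an arbitrary strongly convex regularizer requires essentially no more matrix products than the ridge penalty, even when the Lagrange multiplier is unknown.*

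### A. Related Work and Our Contributions

The order of (1) can be improved by known methods. Smoothing and primal–dual schemes reach $O(1/k^2)$ [2], [3], [4], which is the optimal order for affine constraints [5]. For $\epsilon=0$, the lemniscate method of Kim, Ryu, and Das Gupta [6], applied to the dual, replaces $2/k$ with about $6.88/(k+1)^2$. It uses only dual gradients and controls the last iterate.

For $\epsilon>0$, the problem has a single smooth constraint, and linear convergence is known. Xu [7] obtains $O(\sqrt\kappa\log^3(1/\gamma))$ iterations. Zhang and Lan [8] obtain the optimal order $O(\sqrt\kappa\log(1/\gamma))$, where we suppress problem constants inside the logarithms. Their work is the closest to ours. Its step-size conditions [8, Prop. 1] permit a contraction factor of about $1-\kappa^{-1/2}$ per iteration. The faster factor $1-4\kappa^{-1/2}$ is familiar from Krylov methods for quadratic problems; see Nemirovsky [9] and Carmon and Duchi [10].

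We make two contributions.

- Theorem IV.1 gives the exact optimal coefficient in a bound of the form (1), valid for all $\epsilon\ge0$. It is asymptotic to $\pi/(4k^2)$.
- Theorem V.1 attains the Krylov factor for every strongly convex regularizer, with an unknown multiplier, provided that $\kappa\ge5$. Together with Theorem VI.1, it shows that the optimal number of iterations is
$$\frac{\log(1/\gamma)+O(\log\log(1/\gamma))}{4\operatorname{arsinh}(\kappa^{-1/2})}\qquad\text{as }\gamma\to0,$$
uniformly in $\kappa$. For large $\kappa$, the leading term is a quarter of what the factor $1-\kappa^{-1/2}$ gives.

Several ingredients come from earlier work. Our basic step is a Peaceman–Rachford reflection [11] in the metric that connects primal–dual methods with operator splitting [4], [12]. Sharp linear rates for such reflections are known when the convexity and smoothness constants are given [13], [14]. Zhang and Lan [8] place a linearized constraint inside the proximal step and test guesses for the multiplier, and we use both ideas. The lower bounds adapt Nemirovsky's technique [9]. The two algorithms and their guarantees are, to our knowledge, new.

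### B. Roadmap

Section II states the problem and the cost model. Section III introduces the step shared by both methods. Sections IV and V present the two upper bounds, and Section VI shows that they are sharp. Section VII returns to the time–data tradeoff. The longer proofs appear in the appendices.

## II. Dual-Smoothed Regression

In this section, we fix our assumptions and our measures of accuracy and cost.

### A. The Estimator

Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, closed, and $\mu$-strongly convex. Let $A\in\mathbb R^{m\times d}$ satisfy $\|A\|\le L$, and let $b\in\mathbb R^m$ and $\epsilon\ge0$. The estimator is

$$x^\star:=\arg\min_x f(x)\quad\text{subject to}\quad\|Ax-b\|\le\epsilon. \tag{2}$$

Write $u(x):=b-Ax$ and $u^\star:=u(x^\star)$. Throughout, we assume that there is a nonzero optimal dual point $z^\star$, in the sense that

$$A^Tz^\star\in\partial f(x^\star),\qquad u^\star=\epsilon z^\star/R,\qquad R:=\|z^\star\|>0. \tag{3}$$

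This holds when some point of $\operatorname{dom}f$ is strictly feasible and the unconstrained minimizer $x_0$ of $f$ is infeasible. If $x_0$ is feasible, then it already solves (2).

When $\epsilon>0$, we define

$$\kappa:=\frac{L^2R}{\mu\epsilon},\qquad\vartheta:=\operatorname{arsinh}\frac1{\sqrt\kappa}=\operatorname{artanh}\frac1{\sqrt{1+\kappa}}.$$

### B. Accuracy and Cost

A small feasibility gap does not by itself certify an accurate solution. We therefore also consider the error

$$\mathcal E(x):=\max\left\{\big|\|Ax-b\|-\epsilon\big|,\ \frac{f(x)-f(x^\star)}R\right\}.$$

As in [1], products with the measurement matrix determine the cost. One *iteration* uses at most one product with $A$ and one with $A^T$. We assume that the proximal subproblems, which require no further products, are solved exactly. Our algorithms know $\mu$ and $L$, but they know neither $R$ nor $f(x^\star)$.

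### C. Normalization

Replace $f$ with $f/\mu$ and $(A,b,\epsilon)$ with $(A,b,\epsilon)/L$. This multiplies $R$ by $L/\mu$, divides the gap and $\mathcal E$ by $L$, and preserves $\kappa$. *All algorithms, lemmas, and proofs below use the normalization $\mu=L=1$.* In particular, $z^\star=\kappa u^\star$ when $\epsilon>0$.

We will use two nonnegative convex functions:

$$\begin{aligned}N(x)&:=\big(\|x-x^\star\|^2-\|u(x)-u^\star\|^2\big)^{1/2},\\ D(x)&:=f(x)-f(x^\star)+\langle z^\star,u(x)-u^\star\rangle-\tfrac12\|x-x^\star\|^2.\end{aligned}$$

The first is the seminorm of $x-x^\star$ induced by $I-A^TA$. The second is convex and nonnegative by strong convexity and (3).

## III. A Reflected Proximal Step

In this section, we describe the operation through which our methods use the regularizer.

**Definition III.1** (Reflected step). Let $\rho\ge0$, $w\in\mathbb R^d$, and $y\in\mathbb R^m$. Let $H$ be a closed convex set containing $x^\star$, and put $r:=\rho/(\rho+2)$. Then $\operatorname{Step}(\rho,w,y,H)$ is the pair $(x,w^+)$ given by

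$$x:=\arg\min_{v\in H}\Big\{f(v)-\langle A^T(y+\rho u(w)),v\rangle+\frac\rho2\|v-w\|^2\Big\},\qquad w^+:=(1+r)x-rw.$$

For the smoothed regularizers in [1] and $H=\mathbb R^d$, this takes one evaluation of the proximity operator used there. We will also take $H$ to be a halfspace, which adds a search over one scalar multiplier. For the smoothed $\ell_1$ norm, sorting breakpoints solves that search exactly in $O(d\log d)$ operations.

**Lemma III.2.** *With $e:=u(x)-u^\star$, the reflected step satisfies*

$$\frac{N(w^+)^2-r^2N(w)^2}{1-r^2}+D(x)+(1+\rho)\|e\|^2+\langle y+\rho u^\star-z^\star,e\rangle\le0. \tag{4}$$

*Proof:* Put $v=x-x^\star$ and $v_0=w-x^\star$, so that $e=-Av$ and $u(w)=u^\star-Av_0$. The objective defining $x$ is $(1+\rho)$-strongly convex. Comparing its values at $x$ and $x^\star\in H$ gives

$$f(x)-f(x^\star)+\langle y+\rho u(w),e\rangle+\frac\rho2\|v\|^2-\rho\langle v,v_0\rangle+\frac{1+\rho}2\|v\|^2\le0.$$

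Equivalently,

$$D(x)+\langle y+\rho u^\star-z^\star,e\rangle+(1+\rho)\|v\|^2-\rho\langle v,(I-A^TA)v_0\rangle\le0.$$

Since $(1+r)/(1-r)=1+\rho$ and $2r/(1-r)=\rho$, the first term of (4) equals $(1+\rho)N(x)^2-\rho\langle v,(I-A^TA)v_0\rangle$. Finally, $\|v\|^2=N(x)^2+\|e\|^2$. ∎

## IV. The Optimal Feasibility Coefficient

In this section, we sharpen (1) for every $\epsilon\ge0$.

Fix an integer $n\ge1$, and set $\varphi:=\pi/(4n)$. Define $a_j:=\sin(2j\varphi)$, $\beta_j:=(2j-1)\varphi$, and

$$g_j:=a_j+a_{j-1}=2\cos\varphi\sin\beta_j,\qquad h_j:=a_j-a_{j-1}=2\sin\varphi\cos\beta_j.$$

Let $\operatorname{Shrink}(z,t)$ denote $z$ minus its projection onto the centered ball of radius $t$.

**Algorithm 1. Fixed-horizon method**

1. Set $w_0\leftarrow0$ and $p_1,q_1\leftarrow0$.
2. For $j=1,\dots,n$:
   - $(x_j,w_j)\leftarrow\operatorname{Step}(2a_{j-1}/h_j,\ w_{j-1},\ -2p_j/h_j,\ \mathbb R^d)$
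   - $p_j'\leftarrow g_ju(x_j)-p_j$
   - $\nu_j\leftarrow\operatorname{Shrink}(p_j'\cos\varphi+q_j\sin\varphi,\ \epsilon a_j\cos\varphi)$
   - $p_{j+1}\leftarrow p_j'-2\nu_j\cos\varphi$ and $q_{j+1}\leftarrow q_j-2\nu_j\sin\varphi$
3. Form $x'\leftarrow\frac2n\sum_j(\sin^2\beta_j)x_j$ and $x''\leftarrow\sum_jg_jh_jx_j$.
4. If $\|u(x')\|\ge\epsilon$, return $x'$. Otherwise, return a point $x$ of the segment $[x',x'']$ with $\|u(x)\|=\epsilon$.

Both averages are convex combinations, because $\beta_j+\beta_{n+1-j}=\pi/2$ and $g_jh_j=a_j^2-a_{j-1}^2$. The first step needs no product with $A^T$, and the residual of each $w_j$ is an affine combination of known residuals. With $n=k+1$, the method therefore uses $k$ products with $A^T$ and $k+1$ with $A$. These are the products that [1] needs to form its $k$th iterate and evaluate the gap.

**Theorem IV.1** (Primal feasibility gap). *Let $\epsilon\ge0$ and $k\ge0$. Algorithm 1 with $n=k+1$ is well defined, and its output $x\in\operatorname{dom}f$ satisfies*

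$$\big|\|Ax-b\|-\epsilon\big|\le\Gamma_k:=\frac{L^2R}\mu\cdot\frac1{k+1}\tan\frac\pi{4(k+1)}. \tag{5}$$

*Furthermore, $\|x-x^\star\|\le\pi LR/(2\mu(k+1))$.*

The proof appears in Appendix A.

## V. The Optimal Geometric Rate

In this section, we exploit the curvature of the constraint when $\epsilon>0$.

### A. Learning the Multiplier

The point $x^\star$ minimizes $f+\frac\kappa2\|u(\cdot)\|^2$, but $\kappa$ is unknown. Starting afresh for each guess would cost a constant factor in the iteration count. Instead, we maintain a lower estimate $K$ of $1+\kappa$ and revise it during a single run.

We give up a fraction $\eta$ of the speed in order to control the observed gap. If the gap misses its target, then $K$ is provably too small. We increase $K$ and loosen the target. The loosening costs time, but the earlier steps ran at the faster rate belonging to the smaller estimate. Our choice of $\eta$ makes that earlier gain cover the loss.

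The method begins with a *warm start*. Run Algorithm 1 with $n=1,2,4,\dots$ until

$$\|u(x'')\|\le2\epsilon\qquad\text{and}\qquad\sin\varphi\cdot\max_{j\le n}\big(\|p_j'\|^2+\|q_j\|^2\big)^{1/2}\le\epsilon. \tag{6}$$

Let $x^\circ$ be the point $x''$ from the last run, and set $M:=2000$.

**Algorithm 2. Adaptive method**

Initialize $(w,\hat u,\bar x,\ell)\leftarrow(x^\circ,0,x^\circ,0)$ and $K\leftarrow4$. Repeat:

1. $\eta\leftarrow\dfrac M{2(M+\ell)}$, $\quad\rho\leftarrow\sqrt{\dfrac K{1-\eta}}-1$, $\quad r\leftarrow\dfrac\rho{\rho+2}$.
2. $H\leftarrow\{v:2\langle u(\bar x),u(v)\rangle\le\|u(\bar x)\|^2+\epsilon^2\}$.
3. $(x,w^+)\leftarrow\operatorname{Step}(\rho,\ w,\ (1-\eta)\rho(1+\rho)\hat u,\ H)$.
4. $\hat u^+\leftarrow r\hat u+(1-r)u(x)$, $\quad\bar x^+\leftarrow r^2\bar x+(1-r^2)x$, $\quad\ell^+\leftarrow\ell-2\log r$.
5. If $\|u(\bar x^+)\|^2\le\epsilon^2(1+Me^{-\ell^+})$, *accept*: set $(w,\hat u,\bar x,\ell)\leftarrow(w^+,\hat u^+,\bar x^+,\ell^+)$.
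6. Otherwise, *reject*: set $K\leftarrow(1+\eta/50)K$ and $\ell\leftarrow\ell-\log4$. If now $\ell<0$, *reset*: set $(w,\hat u,\bar x,\ell)\leftarrow(x^\circ,0,x^\circ,0)$.

The set $H$ contains every feasible point. If we store $u(w)$, $u(\bar x)$, $\hat u$, and their images under $A^T$, then each pass needs only $Ax$ and $A^Tu(x)$. Each pass is thus one iteration, whether or not it is accepted.

### B. Convergence

**Theorem V.1** (Geometric decay with an unknown multiplier). *There is an absolute constant $C$ with the following property. Assume that $\epsilon>0$ and $\kappa\ge5$. The warm start takes fewer than $2\pi\sqrt\kappa$ iterations. From then on, after $k$ iterations in total, Algorithm 2 satisfies*

$$\mathcal E(\bar x)\le4M\epsilon e^{-\ell}\le\epsilon\,(2+k\vartheta)^C\left(\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}\right)^{2k}. \tag{7}$$

*For each $\gamma\in(0,1]$, the stopping test $4Me^{-\ell}\le\gamma$ certifies that $\mathcal E(\bar x)\le\gamma\epsilon$. The total number of iterations needed to meet it is at most*

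$$\frac{\log(1/\gamma)+C\log\log(16/\gamma)}{4\vartheta}. \tag{8}$$

The proof appears in Appendix B.

*Remark V.2.* Strong convexity gives $\|x_0-x^\star\|\le LR/\mu$, so $\kappa\ge\|u(x_0)\|/\epsilon-1$. For a smoothed norm, $x_0=0$, and the observable condition $\|b\|\ge6\epsilon$ ensures that $\kappa\ge5$.

## VI. Matching Lower Bounds

In this section, we show that the ridge penalty already forces both rates.

A *$k$-step method* is a deterministic procedure that receives $f,b,\epsilon,\mu,L$ and a bound $R$ on $\|z^\star\|$. It makes at most $k$ products with $A^T$ and $k+1$ with $A$, and then it returns a point. The products may involve arbitrary vectors, chosen adaptively and in any order. All other computation is free.

**Theorem VI.1** (Lower bounds). *Fix $\mu,L,R>0$, $m\ge2k+1$, and $d\ge2k+3$. Let $f=\frac\mu2\|\cdot\|^2$. For every $k$-step method, the following statements hold.*

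*(a) If $0\le\epsilon<\Gamma_k$, there is an instance with $\|A\|\le L$ and $0<\|z^\star\|\le R$ on which the output satisfies $\|Ax-b\|\ge\Gamma_k$.*

*(b) If $\epsilon>0$, there is an instance with $\|A\|\le L$ and $\|z^\star\|=R$ on which*

$$\mathcal E(x)\ge\frac\epsilon{4\sinh^2((2k+1)\vartheta)}\ge\epsilon\left(\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}\right)^{2k+1}.$$

The proof appears in Appendix C.

Part (a) matches (5) exactly at $\epsilon=0$. Letting $\epsilon\downarrow0$ shows that no smaller coefficient works for all positive $\epsilon$ either. Part (b) shows that a guarantee of $\mathcal E\le\gamma\epsilon$ requires

$$k\ge\frac{\log(1/\gamma)}{4\vartheta}-\frac12,$$

even when the multiplier is known. This matches the leading term of (8).

## VII. The Time–Data Tradeoff

In this section, we translate the results to the statistical setting of [1, Cor. V.1]. There, $A$ has orthonormal rows and $\epsilon=\sigma\sqrt{m-\delta}$, where $\sigma$ is the noise level and $\delta$ is the statistical dimension of the descent cone at the true signal.

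**Corollary VII.1** (Iteration bound). *Let $\kappa=\|z^\star\|/(\mu\sigma\sqrt{m-\delta})$ and $\gamma\in(0,1]$. Algorithm 1 reaches a relative feasibility gap of $\gamma$ with some $k\le\sqrt{\kappa/\gamma}$. If $\kappa\ge5$, Algorithm 2 does so with*

$$k\le\tfrac14\sqrt{1+\kappa}\,\big(\log(1/\gamma)+C\log\log(16/\gamma)\big).$$

*Proof:* Use $\tan t\le4t/\pi$ on $[0,\pi/4]$ in (5), and use $\vartheta\ge(1+\kappa)^{-1/2}$ in (8). ∎

For example, take $\kappa=100$ and $\gamma=10^{-3}$. The bound (1) asks for $k=200\,000$, while (5) asks for $k=280$. Smoothing still lowers the cost, but with $\|z^\star\|$ and $\delta$ held fixed, the worst-case benefit scales as $\sqrt\mu$ rather than $\mu$.

## VIII. Conclusion

We have found the exact coefficient in the feasibility bound and the exact geometric rate for noisy data. The constant $C$ from our proof is large, so (5) is the more useful guarantee at moderate accuracy. We do not know whether the $\log\log$ term in (8) is necessary. The lower bounds concern deterministic methods and worst-case matrices, and particular ensembles, including those with orthonormal rows, may admit faster methods.

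## Appendix A: Proof of Theorem IV.1

Write $s=\sin\varphi$, $u_j=u(x_j)$, and $e_j=u_j-u^\star$. We combine pairs of real vectors into complex vectors:

$$\begin{aligned}X_j&=p_j+\mathrm iq_j,&Y_j&=a_{j-1}u^\star-s\,\mathrm e^{\mathrm i\beta_j}z^\star,\\X_j'&=p_j'+\mathrm iq_j,&Y_j'&=a_ju^\star+s\,\mathrm e^{-\mathrm i\beta_j}z^\star.\end{aligned}$$

Define the energies

$$E_j=a_{j-1}^2N(w_{j-1})^2+\|X_j-Y_j\|^2,\qquad E_j'=a_j^2N(w_j)^2+\|X_j'-Y_j'\|^2.$$

Initially, $E_1=s^2R^2$.

*1) The primal step.* Let $P_j=\operatorname{Re}(X_j-Y_j)=p_j-a_{j-1}u^\star+\frac12h_jz^\star$. Then

$$\operatorname{Re}(X_j'-Y_j')=g_je_j-P_j, \tag{9}$$

while the imaginary parts of $X_j-Y_j$ and $X_j'-Y_j'$ agree. Step $j$ has $r=a_{j-1}/a_j$ and $1+\rho=g_j/h_j$. Multiply (4) by $g_jh_j=a_j^2(1-r^2)$. Its last two terms become $\|g_je_j-P_j\|^2-\|P_j\|^2$, and so

$$E_j'+g_jh_jD(x_j)\le E_j. \tag{10}$$

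*2) The dual step.* Let $j<n$. By the definition of Shrink,

$$\operatorname{Re}(\mathrm e^{-\mathrm i\varphi}X_j')=\nu_j+a_jc_j\cos\varphi$$

for a real vector $c_j$ with $\|c_j\|\le\epsilon$ and $\langle\nu_j,c_j-u^\star\rangle\ge0$. Also, $X_{j+1}=X_j'-2\mathrm e^{\mathrm i\varphi}\nu_j$. With $\nu_j^\star=s\cos(2j\varphi)z^\star$, the reference vectors obey the same relations:

$$\operatorname{Re}(\mathrm e^{-\mathrm i\varphi}Y_j')=\nu_j^\star+a_ju^\star\cos\varphi,\qquad Y_{j+1}=Y_j'-2\mathrm e^{\mathrm i\varphi}\nu_j^\star.$$

Put $t_j=\langle z^\star,u^\star-c_j\rangle$, which is nonnegative by (3). Expanding the square and using $h_j+h_{j+1}=4s\cos\varphi\cos(2j\varphi)$, we find

$$E_{j+1}=E_j'-4a_j\cos\varphi\,\langle c_j-u^\star,\nu_j-\nu_j^\star\rangle\le E_j'-a_j(h_j+h_{j+1})t_j. \tag{11}$$

In particular, $E_j$ and $E_j'$ are at most $s^2R^2$ for all $j\le n$.

For the last step, let $c_n$ be the projection of $p_n'$ onto the ball of radius $\epsilon$, and define $t_n$ as above. Set $Z_j=\mathrm e^{\mathrm i\beta_j}(X_j'-a_jc_j)$. Since $a_n=1$,

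$$X_n'-Y_n'=\mathrm e^{-\mathrm i\beta_n}(Z_n-sz^\star)+(c_n-u^\star).$$

The cross term in the squared norm is $2\langle p_n'-c_n-\frac12h_nz^\star,c_n-u^\star\rangle\ge h_nt_n$. Hence

$$E_n'\ge\|Z_n-sz^\star\|^2+h_nt_n. \tag{12}$$

Let $\tilde c_j=(a_jc_j+a_{j-1}c_{j-1})/g_j$, with $c_0=0$. Then $\|\tilde c_j\|\le\epsilon$. Summing (10)–(12) and using the convexity of $D$ gives

$$D(x'')+\|Z_n-sz^\star\|^2+\sum_jg_jh_j\langle z^\star,u^\star-\tilde c_j\rangle\le s^2R^2. \tag{13}$$

Every term on the left is nonnegative.

*3) Identifying $Z_n$.* For $j<n$, the vector $U=X_j'-a_jc_j$ satisfies $\operatorname{Re}(\mathrm e^{-\mathrm i\varphi}U)=\nu_j$. Therefore $X_{j+1}-a_jc_j=-\mathrm e^{2\mathrm i\varphi}\overline U$, and

$$X_{j+1}'=g_{j+1}u_{j+1}-\overline{X_{j+1}}=g_{j+1}u_{j+1}-a_jc_j+\mathrm e^{-2\mathrm i\varphi}U.$$

This says that $Z_{j+1}=Z_j+g_{j+1}\mathrm e^{\mathrm i\beta_{j+1}}(u_{j+1}-\tilde c_{j+1})$. Since $Z_1=g_1\mathrm e^{\mathrm i\beta_1}(u_1-\tilde c_1)$, we obtain

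$$\frac{\operatorname{Im}Z_n}{n\cos\varphi}=u(x')-\frac2n\sum_j(\sin^2\beta_j)\tilde c_j,\qquad2s\operatorname{Re}Z_n=u(x'')-\sum_jg_jh_j\tilde c_j. \tag{14}$$

*4) The feasibility gap.* By (13), $\|\operatorname{Im}Z_n\|\le sR$. The first identity in (14) then gives

$$\|u(x')\|\le\epsilon+\frac{R\tan\varphi}n.$$

Expanding the square in (13) and using the second identity gives

$$D(x'')+\|Z_n\|^2\le\langle z^\star,u(x'')-u^\star\rangle\le R\big(\|u(x'')\|-\epsilon\big). \tag{15}$$

Thus $\|u(x'')\|\ge\epsilon$. The last line of Algorithm 1 is well defined, and (5) follows.

*5) The distance.* We have $g_jx_j=a_jw_j+a_{j-1}w_{j-1}$. Together with (9) and the triangle inequality, this yields

$$g_j\|x_j-x^\star\|=g_j\big(N(x_j)^2+\|e_j\|^2\big)^{1/2}\le\sqrt{E_j}+\sqrt{E_j'}\le2sR.$$

Since $\sum_jh_j=1$ and $\sum_j\sin\beta_j=1/(2s)$, we get $\|x''-x^\star\|\le2sR$ and $\|x'-x^\star\|\le R/(n\cos\varphi)$. Both are at most $\pi R/(2n)$. ∎

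## Appendix B: Proof of Theorem V.1

**Lemma B.1** (Warm start). *The warm start takes fewer than $2\pi\sqrt\kappa$ iterations, and*

$$N(x^\circ)^2\le8\kappa\epsilon^2,\qquad D(x^\circ)\le\kappa\epsilon^2,\qquad\langle u^\star,u(x^\circ)-u^\star\rangle\ge0.$$

*Proof:* We use the notation of Appendix A. Relations (13) and (14) give $\|u(x'')\|\le\epsilon+4s^2R$, and the energy bound gives $\|X_j'\|\le\epsilon+2sR$. If $n\ge\frac\pi2\sqrt\kappa$, then $4s^2R\le\epsilon$ and $s\le1/2$, so (6) holds. The horizons therefore sum to less than $2\pi\sqrt\kappa$.

Now consider any run satisfying (6). The last two claims follow from (15). Since $\|Y_j'\|\ge sR$,

$$a_j^2N(w_j)^2\le s^2R^2-\big(sR-\|X_j'\|\big)_+^2\le2sR\|X_j'\|\le2R\epsilon.$$

By convexity, $N(x^\circ)\le\sum_jh_j\big(a_jN(w_j)+a_{j-1}N(w_{j-1})\big)\le2\sqrt{2R\epsilon}$. Recall that $R=\kappa\epsilon$. ∎

At the start of every pass of Algorithm 2, we have $K\ge4$, $\eta\le1/2$, and $\rho\ge1$. Write $\bar u=u(\bar x)$, and define

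$$\kappa':=\rho+(1-\eta)\rho(1+\rho)=K-1+\eta(1+\rho),\qquad\Delta:=\kappa-\kappa',$$

$$\xi:=M\epsilon^2e^{-\ell},\qquad S:=\langle u^\star,\bar u-u^\star\rangle,\qquad G:=(\|\bar u\|^2-\epsilon^2)_+.$$

We will repeatedly use

$$2S+\|\bar u-u^\star\|^2=\|\bar u\|^2-\epsilon^2\le G. \tag{16}$$

The potential function is

$$W:=N(w)^2+D(\bar x)+K\|\hat u-u^\star\|^2+\eta(1+\rho)\|\bar u-u^\star\|^2+\tfrac14\eta\rho^2G.$$

A superscript $+$ denotes the value at the tentative state from lines 3 and 4, with $K,\eta,\rho$ unchanged. Thus $\xi^+=r^2\xi$, and a pass is accepted exactly when $G^+\le\xi^+$.

**Lemma B.2** (Contraction). *Every pass satisfies $W^+-\Delta S^+\le r^2(W-\Delta S)$.*

*Proof:* For a quantity $Q$, write $\mathsf TQ=(Q^+-r^2Q)/(1-r^2)$. Let $u=u(x)$ and $e=u-u^\star$. The averaging formulas give $\mathsf TS=\langle u^\star,e\rangle$, $\mathsf TD(\bar x)\le D(x)$, and

$$\begin{aligned}K\,\mathsf T\|\hat u-u^\star\|^2&=(1-\eta)(1+\rho)\|e\|^2+(\kappa'-\rho)\langle\hat u-u^\star,e\rangle,\\\mathsf T\|\bar u-u^\star\|^2&=\|e\|^2-r^2\|u-\bar u\|^2.\end{aligned}$$

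Because $x\in H$, we have $2\langle\bar u,u-\bar u\rangle\le\epsilon^2-\|\bar u\|^2$. Hence

$$\|\bar u^+\|^2-\epsilon^2\le r^2(\|\bar u\|^2-\epsilon^2)+(1-r^2)^2\|u-\bar u\|^2,$$

which implies $\mathsf TG\le(1-r^2)\|u-\bar u\|^2$.

Since $(1+\rho)r^2=\frac14\rho^2(1-r^2)$, the terms in $\|u-\bar u\|^2$ cancel when we combine these relations. We are left with

$$\mathsf TW\le\mathsf TN(w)^2+D(x)+(1+\rho)\|e\|^2+(\kappa'-\rho)\langle\hat u-u^\star,e\rangle.$$

Apply (4) with $y=(\kappa'-\rho)\hat u$ and $z^\star=\kappa u^\star$. It bounds the right-hand side by $\Delta\langle u^\star,e\rangle=\Delta\,\mathsf TS$. ∎

**Lemma B.3** (Invariant). *At the start of every pass,*

$$\Delta>0,\qquad G\le\xi,\qquad W\le\Delta(S+\xi/2),\qquad N(\bar x)\le2\sqrt{\kappa\xi}. \tag{17}$$

*Proof:* First note that (16), (17), and $W\ge0$ imply

$$|S|\le\xi/2\qquad\text{and}\qquad W\le\kappa\xi. \tag{18}$$

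*The initial state.* We claim that $(x^\circ,0,x^\circ,0)$ satisfies (17) whenever $\Delta\ge\kappa/60$. In this state $S\ge0$, and both $G$ and $\|\bar u-u^\star\|^2$ are at most $3\epsilon^2$. The inequality $\kappa'<\kappa$ gives $K\le2\kappa$, $\eta(1+\rho)\le\kappa$, and $\eta\rho^2\le\kappa$. Lemma B.1 now yields

$$W\le15\kappa\epsilon^2\le\Delta M\epsilon^2/2.$$

The other conditions are immediate. At initialization, $\kappa'=3+\sqrt2$ and $\kappa\ge5$, so the claim applies.

For the induction, assume (17). By Lemma B.2,

$$0\le W^+\le\Delta(S^++\xi^+/2). \tag{19}$$

*An accepted pass.* Here $G^+\le\xi^+$. Updating $\ell$ decreases $\eta$ and $\rho$ and leaves $K$ fixed. Thus $\Delta$ increases and no coefficient of $W$ increases. The first three conditions in (17) persist by (19).

For the fourth, we have $N(w)\le\sqrt{\kappa\xi}$ by (18), and $N(w^+)\le r\sqrt{\kappa\xi}$ by (16) and (19). Since $x=(w^++rw)/(1+r)$, convexity gives

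$$N(\bar x^+)\le\Big(2r^2+(1-r^2)\frac{2r}{1+r}\Big)\sqrt{\kappa\xi}=2\sqrt{\kappa\xi^+}.$$

*A rejected pass.* Here $G^+>\xi^+$. Relations (16) and (19) give $\frac14\eta\rho^2G^+\le W^+<\Delta G^+$, so

$$\Delta>\eta\rho^2/4. \tag{20}$$

The update lowers $\ell$ by at most $\log4$. Consequently, $\eta$ and $1/(1-\eta)$ each grow by a factor of at most $1.001$. The factor for $K$ is at most $1.01$, so the factors for $1+\rho$ and $\rho$ are at most $1.006$ and $1.012$. Every coefficient of $W$ therefore grows by a factor below $5/4$.

Using $K\le4\rho^2$ and $1+\rho\le2\rho^2$, we also have

$$\kappa'_{\rm new}-\kappa'\le\frac{\eta K}{50}+0.008\,\eta(1+\rho)\le\frac{\eta\rho^2}8.$$

By (20), $\Delta_{\rm new}>\Delta/2>0$.

If there is no reset, then the vectors are unchanged and $\xi_{\rm new}=4\xi$. Since $|S|\le\xi/2$,

$$W_{\rm new}\le\tfrac52\Delta_{\rm new}(S+\xi/2)\le\Delta_{\rm new}(S+\xi_{\rm new}/2),$$

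and (17) persists.

If there is a reset, then $\ell<\log4$ before the pass, so $\eta>0.49$. Now (20) gives $\kappa'\le3\rho^2<25\Delta$, whence $\kappa<26\Delta<52\Delta_{\rm new}$. The claim about the initial state applies. ∎

*Proof of Theorem V.1:* We first bound the error. Relations (16)–(18) give $|\|\bar u\|^2-\epsilon^2|\le\xi$ and $\|\bar u-u^\star\|^2\le2\xi$. The feasibility gap is therefore at most $\xi/\epsilon$. Moreover,

$$f(\bar x)-f(x^\star)=D(\bar x)-\kappa S+\tfrac12N(\bar x)^2+\tfrac12\|\bar u-u^\star\|^2\le\big(\tfrac72\kappa+1\big)\xi\le4\kappa\xi.$$

Hence $\mathcal E(\bar x)\le4\xi/\epsilon$, which is the first inequality in (7).

To count the passes, define

$$\tau(K):=\frac1{4\operatorname{artanh}(K^{-1/2})},\qquad F(\ell):=M+\ell+2M\log(1+\ell/M).$$

Since $4\le K<1+\kappa$, we have $1/(2\log3)\le\tau\le1/(4\vartheta)$. We show that *every pass increases $\tau(K)F(\ell)$ by at least one*. We use the elementary facts that $t^{-1}\operatorname{artanh}t$ increases and $t^{-2}\operatorname{artanh}t$ decreases on $(0,1/2]$.

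An accepted pass leaves $\tau$ fixed and increases $\ell$ by

$$-2\log r=4\operatorname{artanh}\sqrt{(1-\eta)/K}\ge(1-\eta)/\tau.$$

This increment is at most $2\log3<M$. On the interval traversed, $F'\ge1+2\eta\ge1/(1-\eta)$, which proves the claim in this case.

A rejected pass multiplies $\tau$ by at least $\sqrt{1+\eta/50}\ge1+\eta/101$. Because $F'\le3$, it lowers $F$ by at most $3\log4$. Also, $F_{\rm new}\ge0.99(M+\ell)$, so $\eta F_{\rm new}\ge990$. Therefore

$$\tau_{\rm new}F_{\rm new}-\tau F\ge\tau\Big(\frac{990}{101}-3\log4\Big)>5\tau>1.$$

The warm start takes fewer than $2\pi\sqrt\kappa\le2\pi/\vartheta$ iterations. After $k$ iterations in total, we conclude that

$$4k\vartheta\le F(\ell)+8\pi. \tag{21}$$

Either $\ell\ge4k\vartheta$, or (21) gives

$$\ell\ge4k\vartheta-8\pi-M-2M\log(1+4k\vartheta/M).$$

Since $e^{-2\vartheta}=(\sqrt{1+\kappa}-1)/(\sqrt{1+\kappa}+1)$, the second inequality in (7) follows.

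Finally, $\ell<\log(4M/\gamma)$ until the stopping test is met. By (21), the test is met within

$$1+\frac{F(\log(4M/\gamma))+8\pi}{4\vartheta}$$

iterations. As $\vartheta<1/2$, this is bounded by (8) for an absolute constant $C$. ∎

## Appendix C: Proof of Theorem VI.1

The argument follows the resisting-oracle and Chebyshev approach of [9]. Let $n=k+1$. Take nodes $0<\lambda_1<\dots<\lambda_n\le1$, a number $t\ge0$, and a vector $\zeta\in\mathbb R^n$ with norm $R$ and no zero entries. Set

$$B=\operatorname{diag}\big(\sqrt{\lambda_i}\big),\qquad c=(B^2+tI)\zeta.$$

For matrices $U\in\mathbb R^{m\times n}$ and $V\in\mathbb R^{d\times n}$ with orthonormal columns, consider $A=UBV^T$ and $b=Uc$. When $\epsilon=tR$, the pair $z^\star=U\zeta$, $x^\star=VB\zeta$ satisfies (3).

*1) Reduction to polynomials.* Apply Gram–Schmidt to $c,B^2c,B^4c,\dots$ to obtain an orthonormal basis $\alpha_1,\dots,\alpha_n$. Apply it to $Bc,B^3c,\dots$ to obtain $\alpha_1',\dots,\alpha_n'$. Then, for $j<n$,

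$$B\alpha_j\in\operatorname{span}(\alpha_1',\dots,\alpha_j'),\qquad B\alpha_j'\in\operatorname{span}(\alpha_1,\dots,\alpha_{j+1}).$$

We choose the images $U\alpha_j$ and $V\alpha_j'$ while the method runs. Each new image is a unit vector orthogonal to all earlier images and all queries made so far in the same space. First fix $U\alpha_1$, which determines $b$. After $j$ products with $A^T$, we will have fixed $U\alpha_1,\dots,U\alpha_{j+1}$ and $V\alpha_1',\dots,V\alpha_j'$.

A query $Av$ at this stage has $V^Tv\in\operatorname{span}(\alpha_1',\dots,\alpha_j')$, so its answer is already determined. A query $A^Tz$ has $U^Tz\in\operatorname{span}(\alpha_1,\dots,\alpha_{j+1})$. We fix $V\alpha_{j+1}'$ and $U\alpha_{j+2}$, and its answer is determined as well. When the method returns $x$, we fix the remaining images, taking those in $\mathbb R^d$ orthogonal to $x$ too. The assumptions on $m$ and $d$ leave room for all these choices.

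It follows that $V^Tx=Q(B^2)Bc$ for a polynomial $Q$ of degree less than $k$. Thus

$$B\zeta-V^Tx=P(B^2)B\zeta,\qquad P(\lambda):=1-(\lambda+t)Q(\lambda), \tag{22}$$

where $\deg P\le k$ and $P(-t)=1$.

*2) Choice of $\zeta$.* Suppose that weights $\omega_i>0$ and a polynomial $P_\star$ of degree at most $k$ satisfy $\omega_iP_\star(\lambda_i)=(-1)^{i-1}$. Let $l_i$ be the Lagrange basis polynomials for the nodes. The sign of $l_i(-t)$ is $(-1)^{i-1}$, so $P_\star(-t)=\sum_i|l_i(-t)|/\omega_i$. Choose

$$\zeta_i^2=\frac{R^2|l_i(-t)|}{\omega_iP_\star(-t)}.$$

This choice does not depend on the method, and it has $\|\zeta\|=R$. For every $P$ as in (22), we have $1=\sum_il_i(-t)P(\lambda_i)$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_i\zeta_i^2\omega_i^2P(\lambda_i)^2\Big)^{1/2}\ge\frac R{P_\star(-t)}. \tag{23}$$

*3) Part (a).* Take $t=0$ and $\chi=\cos(\pi/(2n))$. With $T_n$ the Chebyshev polynomial, set

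$$\lambda_i=\omega_i=\frac{\chi-\cos(i\pi/n)}{1+\chi},\qquad P_\star(\lambda)=-\frac{T_n(\chi-(1+\chi)\lambda)}\lambda.$$

Since $T_n(\chi)=0$, the function $P_\star$ is a polynomial of degree $k$. It has the required alternation, and

$$P_\star(0)=(1+\chi)T_n'(\chi)=n\cot\frac\pi{4n}.$$

By (22), the left-hand side of (23) is $\|Ax-b\|$. Hence $\|Ax-b\|\ge\Gamma_k$, whichever $\epsilon$ the method receives.

It remains to check the dual point when $0<\epsilon<\Gamma_k$. Taking $P=1$ in (23) shows that $\|b\|>\epsilon$. By continuity, there is a $t'>0$ for which $z=U(B^2+t'I)^{-1}B^2\zeta$ satisfies $t'\|z\|=\epsilon$. The pair $(A^Tz,z)$ satisfies (3), and $0<\|z\|\le R$.

*4) Part (b).* Take $t=\epsilon/R=\sinh^2\vartheta$, and set

$$\omega_i=\sqrt{\lambda_i}=\sin\frac{(2i-1)\pi}{2(2k+1)},\qquad P_\star(\sin^2\theta)=\frac{\sin((2k+1)\theta)}{\sin\theta}.$$

This defines a polynomial of degree $k$ with the required alternation, and $P_\star(-t)=\sinh((2k+1)\vartheta)/\sinh\vartheta$. Relations (22) and (23) give

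$$\|x-x^\star\|^2\ge\frac{R\epsilon}{\sinh^2((2k+1)\vartheta)}.$$

On the other hand, $D(x)\ge0$ implies

$$\tfrac12\|x-x^\star\|^2\le f(x)-f(x^\star)+R\big(\|u(x)\|-\epsilon\big)\le2R\,\mathcal E(x).$$

Together these prove the first inequality in (b). The second follows from $2\sinh y\le e^y$. ∎
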